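# The Reflection Point in Functional Classification: Sharp Wasserstein Thresholds and Label Leakage in Exact-Score Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Dai and Zhu (2026) bound the cost of training on synthetic curves by a Wasserstein penalty that, for stable estimators, does not grow with the synthetic volume. We show that this bound does not extend to classifiers that tune their own number of principal components, and we find the volume at which it fails. Take two Gaussian classes with a known eigenbasis, regularly decaying eigenvalues and a polynomially decaying signal, and let $M$ count the components whose standard deviation is at least the generation error. One self-tuning learner keeps the real-data rate up to volume $M$ for every generator with that error. Some such generator puts every self-tuning learner near chance beyond a constant multiple of $M$.

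A similar failure arises without an adversary. With the exact score and any finite number of steps, the functional diffusion sampler makes the synthetic classes linearly separable and drives every consistent linear learner to chance on real curves. This holds for a generic mean difference between overlapping classes that share a regular sub-Gaussian within-class law, smoother than the diffusion noise. For Gaussian classes diagonal in the noise basis we give an exact criterion for the failure. Under decay conditions we locate it up to constants and remove it by omitting the last sampling step. When separable Gaussian synthetic classes are pooled with real curves, the limiting critical fraction of real curves is twice the Bayes error.

*Keywords:* Functional classification; Functional diffusion models; Generational effect; Lower bounds; Wasserstein distance.

## 1 Introduction

Curves are expensive to record and cheap to simulate once a generator is available, so it is tempting to train on as many synthetic curves as computation allows. Shen, Liu and Shen (2024) observed that the risk may fall and then rise with the synthetic volume $m$, and called the best volume the reflection point. Their existence theorem assumes that the gap between synthetic and real training grows with $m$.

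Qi, Dai and Zhu (2026), hereafter QDZ, carried this theory to functional data, with generation error measured by the Wasserstein-1 distance $w$. If the risk is $Lm^{-\kappa}$-Lipschitz in each training observation, their Theorem 3.2 places the synthetic risk within $Lm^{1-\kappa}w$ of the risk on $m$ real curves. For stable estimators, $\kappa=1$, this penalty is free of $m$. Their generator is a class-conditional version of the diffusion model of Lim et al. (2025). They propose two improvements: a penalty quadratic in $w$, and a score-matching rate to replace the assumptions on $w$.

Two gaps remain. The reflection point is again obtained by assuming growth. Moreover, the Lipschitz condition is not verified for procedures that choose their own complexity. Such procedures use ever more principal components as $m$ grows, and a perturbation of small norm can be large on the scale of those components.

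Several lines of work are close to ours. Chao and Dobriban (2023) find minimax risks under Wasserstein contamination in Euclidean problems, where classical estimators remain nearly optimal. Shidani et al. (2025) give upper bounds for real–synthetic mixtures. Odunlami et al. (2026) relate the worst real error of a synthetically accurate classifier to how well the two sources can be distinguished. Small label-dependent perturbations are known to create shortcuts (Huang et al., 2021; Yu et al., 2022), and our adversarial construction uses that idea.

For diffusion models, Yamaguchi and Fukuda (2023) found experimentally that generated images are easier to classify than real ones. Bao et al. (2022) show that the ancestral sampling variance is a lower bound for the optimal one, and Pierret and Galerne (2025) compute the output of exact-score samplers on Gaussian data. Perfect classification of curves is studied by Delaigle and Hall (2012) and Berrendero et al. (2018). To our knowledge, none of these works locates the reflection point of self-tuning learners or shows that an exact score can lead to chance-level classification.

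We address three questions for binary classification: how many synthetic curves a self-tuning learner can safely use, whether a perfect score protects it, and how many real curves must be added when it does not. Our results fall into four parts.

(i) *Volume threshold.* In a Gaussian model with known eigenbasis and regular decay, the largest safe volume is, up to constants, the number of eigenvalues at least $w^2$. Self-tuning learners then require $\kappa<1/2$, and no learner has a volume-free quadratic penalty.

(ii) *Label leakage.* For a broad class of within-class laws and a generic mean difference, the exact-score sampler makes overlapping classes separable. The real error of every consistent linear learner then tends to $1/2$ as $m\to\infty$.

(iii) *Location and repair.* For Gaussian curves with regular decay, we find the reflection point of this sampler up to constants, and show that omitting its last step prevents the failure.

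(iv) *Augmentation threshold.* In the separable Gaussian case, for large samples and many steps, a consistent linear learner is optimal above the real fraction $2R^*$ and at chance below it. Here $R^*$ is the Bayes error.

Section 2 defines the model, sampler and learners. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 discusses their scope. Appendix A constructs the learner used in the upper bounds, and Appendix B contains the remaining proofs.

## 2 Methodology

### 2.1 Classification of Curves

**Setting.** Let $H$ be an infinite-dimensional separable Hilbert space. Under the real law $F$, the label $Y$ is uniform on $\{-1,1\}$ and
$$X=Y\mu+\xi,$$
where $\xi$ is centered, independent of $Y$, and has covariance $\Sigma$. A generator is a law $\widetilde F$ with uniform labels. Its *generation error* is $\max_yW_1(\widetilde F_y,F_y)$, the larger of the two class-conditional distances. This dominates the joint distance used by QDZ.

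Write $R_G(f)=\mathbb P_G(f(X)\ne Y)$. A *linear rule* predicts $1$ when $\langle b,x\rangle+t>0$ and $-1$ otherwise, where $b\in H$ and $t\in\mathbb R$. Let $R^*$ be the infimum of $R_F$ over linear rules.

**Gaussian model.** Fix a known orthonormal basis $(e_j)$. The model $\mathcal G$ consists of all the laws above with $\xi\sim N(0,\Sigma)$ and $\Sigma e_j=\lambda_je_j$, where the $\lambda_j>0$ are summable. Put $\theta_j=\langle\mu,e_j\rangle/\sqrt{\lambda_j}$. Subscripts such as $\theta_{\le k}$ or $\theta_B$ denote restrictions. With $\bar\Phi$ the standard normal upper tail, the best error from the first $k$ scores is $\bar\Phi(\|\theta_{\le k}\|)$, and $R^*=\bar\Phi(\|\theta\|)$ is the Bayes error.

For a linear rule with $h=\Sigma^{1/2}b\ne0$, define $\operatorname{mar}(f)=\langle h,\theta\rangle/\|h\|$. The Gaussian error formula gives
$$R_F(f)\ge\bar\Phi\big(\operatorname{mar}(f)_+\big),\qquad \big|R_F(f)-\tfrac12\big|\le|\operatorname{mar}(f)|,\tag{1}$$
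and $R_F(f)=\bar\Phi(\operatorname{mar}(f))$ when $t=0$.

### 2.2 The Exact-Score Sampler

Let $\mathcal C$ be an injective trace-class noise covariance, and let $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ be independent $N(0,\mathcal C)$ curves. A schedule with $N\ge2$ steps is a sequence of noise-to-signal ratios $0=s_0<s_1<\dots<s_N=\infty$. An exact score amounts to using the exact denoiser
$$D_i(z,y)=\mathbb E[X\mid X+s_i\varepsilon=z,\ Y=y].$$
Algorithm 2 of QDZ is the ancestral sampler of Ho et al. (2020). After division of the state by the signal scale, it starts from $z_{N-1}=y\mu+s_{N-1}\varepsilon_N$ and iterates
$$z_{i-1}=\gamma_iz_i+(1-\gamma_i)D_i(z_i,y)+s_{i-1}\sqrt{1-\gamma_i}\,\varepsilon_i,\qquad\gamma_i=s_{i-1}^2/s_i^2.\tag{2}$$
The output is $z_0=D_1(z_1,y)$. We write $\widetilde F_N$ for the resulting generator and $\delta=s_1$ for the last noise level.

### 2.3 Downstream Learners

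A learner maps $m$ training pairs to a classifier $\widehat f_m$. It is *linear* if it always returns a linear rule. Let $R_{\rm raw}(m)$ and $R_{\rm syn}(m)$ be $\mathbb E R_F(\widehat f_m)$ under i.i.d. training from $F$ and from $\widetilde F$, respectively, and put $R^*_{\rm syn}=\inf_mR_{\rm syn}(m)$.

**Self-tuning.** A learner is *self-tuning* if for each $\eta>0$ there is $K_\eta$ such that, when it is trained on any $G\in\mathcal G$ with parameter $\theta$,
$$\mathbb E R_G(\widehat f_m)\le\bar\Phi(\|\theta_{\le k}\|)+\eta\qquad\text{whenever }k\ge1,\ m\ge K_\eta k.$$
Thus it nearly matches the best use of $k$ scores once $m$ is a large multiple of $k$.

**Consistency.** A linear learner is *consistent for $G$* if, when it is trained on $G$, $\mathbb E R_G(\widehat f_m)$ tends to the infimum of $R_G$ over linear rules.

For example, minimize the empirical error over linear rules in the first $k$ scores, and choose $k\le m$ on a held-out half of the sample. By the Vapnik–Chervonenkis inequality, this learner is self-tuning and consistent for every law (see Devroye et al., 1996). Our upper bounds use a linear self-tuning learner $\widehat f^\circ$, built in Appendix A, which knows only the basis.

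## 3 Theoretical Results

Fix $\beta>0$ and put
$$\Theta_\beta=\{\theta:|\theta_1|=1,\ |\theta_j|\le j^{-\beta-1/2}\text{ for all }j\},\qquad\alpha=\frac{2\beta}{2\beta+1}.$$
The optimal real-data excess risk over $\Theta_\beta$ has order $m^{-\alpha}$, by Lemmas A.2 and B.2; compare Gadat et al. (2020). *Random signs* means that $\theta_j=\pm j^{-\beta-1/2}$ with independent uniform signs. Constants $c,C$ depend only on $\beta$ and, in lower bounds, on the learner's constants $K_\eta$. The constant $C_\eta$ may also depend on $\eta$.

### 3.1 Arbitrary Generators: How Many Curves

**Assumption 3.1.** $F\in\mathcal G$, $\theta\in\Theta_\beta$, and $j\lambda_j$ is nonincreasing.

**Theorem 3.1.** *Suppose Assumption 3.1 and $0<w^2\le\lambda_1$. Define*
$$M_w=\#\{j:\lambda_j\ge w^2\}.$$

**Part 1 (safe volumes).** *For every generator with error at most $w$, Gaussian or not, $\widehat f^\circ$ satisfies*
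$$R_{\rm syn}(m)-R^*\le Cm^{-\alpha}\qquad(1\le m\le M_w).$$

**Part 2 (reflection).** *For each $\eta>0$ there is $\widetilde F\in\mathcal G$ with error at most $w$ for which every self-tuning learner, linear or not, satisfies*
$$R_{\rm syn}(m)\ge\tfrac12-\eta\qquad(m\ge C_\eta M_w).$$

**Part 3 (best volume).** *Take random signs and the generator of Part 2 with $\eta=1/4$. Every self-tuning learner has $R^*_{\rm syn}-R^*\ge cM_w^{-\alpha}$, with probability over the signs tending to one as $w\to0$.*

In the worst case, a generator with error $w$ is therefore worth a constant multiple of $M_w$ real curves, even when the volume is chosen by an oracle. The risk of $\widehat f^\circ$ falls at the optimal rate and then rises to chance within a bounded ratio of volumes. No growth assumption is used.

**Corollary 3.1.** *Fix eigenvalues satisfying Assumption 3.1.*

*(a) A self-tuning learner can guarantee $R^*_{\rm syn}-R^*=O(n^{-\alpha})$, uniformly over $\Theta_\beta$ and generators with error at most $w_n$, if and only if $\liminf_n M_{w_n}/n>0$.*

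*(b) If, for some $\theta\in\Theta_\beta$, the real risk of a self-tuning learner is $L_m$-Lipschitz in each training pair, then $mL_m\ge\frac1{20}\lambda_{\lfloor cm\rfloor}^{-1/2}$ for large $m$. Hence $L_m=Lm^{-\kappa}$ requires $\kappa<1/2$, and requires $\kappa\le1-a/2$ when $\lambda_j=j^{-a}$.*

*(c) No learner satisfies $\limsup_mR_{\rm syn}(m)-R^*\le C'w^2$, with a fixed $C'$, for all $w$, all $\theta\in\Theta_\beta$ and all generators with error at most $w$.*

For $\lambda_j=j^{-a}$, matching $n$ real curves requires $w\lesssim n^{-a/2}$, whatever the value of $\alpha$. When $a>2$, no self-tuning learner satisfies Assumption 3.4 of QDZ for any $\kappa\in[0,1]$. Part (c) rules out a volume-free quadratic penalty in this model.

### 3.2 The Exact-Score Sampler: Label Leakage

Call a generator *separable* if the infimum of $R_{\widetilde F}$ over linear rules is zero. Call it *misleading* if every sequence of linear rules whose synthetic error approaches the infimum has real error tending to $1/2$. By Markov's inequality, every linear learner consistent for a misleading generator has $R_{\rm syn}(m)\to1/2$.

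**Assumption 3.2.** $\Sigma$ is injective and $\mathbb E\|\mathcal C^{-1/2}\xi\|^2<\infty$. There is $K_0$ such that, whenever $\langle b,\Sigma b\rangle=1$, the variable $\langle b,\xi\rangle$ has density at most $K_0$ and $\mathbb Ee^{t\langle b,\xi\rangle}\le e^{K_0t^2}$ for all real $t$.

The moment condition is a second-moment form of the Cameron–Martin condition of Lim et al. (2025). The last condition holds for Gaussian curves. It also holds for i.i.d. standardized scores with bounded density and bounded support (Rudelson and Vershynin, 2015).

**Assumption 3.3.** $F\in\mathcal G$, $0<\|\theta\|<\infty$, and $\mathcal Ce_j=c_je_j$. The ratios $r_j=\lambda_j/c_j$ are summable and at most one. The angles $\phi_i=\arctan s_i$ satisfy $\phi_i-\phi_{i-1}\le\phi_1$.

The angle condition covers the cosine schedule of Nichol and Dhariwal (2021), with or without offset. There $\cos\phi=\cos a/\cos a_0$ with $a$ affine in time, and $(d\phi/da)^2=\sin^2a/(\sin^2a-\sin^2a_0)$ is nonincreasing.

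**Theorem 3.2.**

**Part 1 (general within-class law).** *Suppose Assumption 3.2 and fix a schedule for each $N\ge2$. There is a countable union $\mathcal E$ of compact subsets of $H$ with the following property. If $\mu=\Sigma^{1/2}\theta$ with $\theta\in H\setminus\mathcal E$, and $R^*>0$, then every $\widetilde F_N$ is separable and misleading.*

**Part 2 (Gaussian criterion).** *Under Assumption 3.3, the generation error of $\widetilde F_N$ is at most $4\delta(\operatorname{tr}\mathcal C)^{1/2}$. For every $N\ge2$,*
$$\widetilde F_N\text{ is separable}\iff\sum_j\frac{\theta_j^2}{r_j}=\infty,\qquad\widetilde F_N\text{ is misleading}\iff\sum_j\frac{\theta_j^2}{r_j^2}=\infty.$$

The set $\mathcal E$ is meagre because $H$ is infinite-dimensional. The condition $R^*>0$ always holds for Gaussian $\xi$, and holds in general when $\|\theta\|<1/(2K_0)$.

The cause is the last step of (2), which returns a posterior mean. In directions where the curves vary much less than the remaining noise, this step removes almost all within-class variation but keeps the class mean. These directions then reveal the label while contributing little to $W_1$. Thus no bound on the score error, even zero, gives consistent linear learners a guarantee that is uniform in the volume.

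### 3.3 Location of the Reflection Point

**Assumption 3.4.** $|\theta_j|=j^{-\beta-1/2}$, and $j^{2\beta+1}r_j$ is nonincreasing.

**Theorem 3.3.** *Suppose Assumptions 3.3 and 3.4 and $\delta^2\le r_1$. Train on $\widetilde F_N$, and define*
$$M_\delta=\#\{j:j^{2\beta}r_j\ge\delta^2\},\qquad J_\delta=\#\{j:r_j\ge\delta^2\}.$$

**Part 1 (safe volumes).** *$\widehat f^\circ$ has $R_{\rm syn}(m)-R^*\le Cm^{-\alpha}$ for $1\le m\le M_\delta/8$.*

**Part 2 (reflection).** *For each $\eta>0$ and all sufficiently small $\delta$, every linear self-tuning learner has $R_{\rm syn}(m)\ge\frac12-\eta$ for all $m\ge C_\eta M_\delta$.*

**Part 3 (best volume).** *With random signs, every linear self-tuning learner has $R^*_{\rm syn}-R^*\ge cM_\delta^{-\alpha}$, with probability tending to one as $\delta\to0$.*

**Part 4 (repair).** *If the sampler returns $z_1$ instead of $z_0$, then $\widehat f^\circ$ satisfies*
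$$R_{\rm syn}(m)-R^*\le C\big(m^{-\alpha}+J_\delta^{-2\beta}\big)\qquad\text{for every }m\ge1.$$

Leaving the last noise in the curves thus gives a penalty that is free of the volume. It also preserves the real-data rate up to volume $J_\delta^{2\beta+1}$.

### 3.4 Augmentation: How Many Real Curves

Draw the $m$ training pairs i.i.d. from $pF+(1-p)\widetilde F_N$, where $p\in(0,1)$ is the real fraction. Let $R_{\rm mix}(m)$ be the learner's expected risk under $F$.

**Theorem 3.4.** *Suppose Assumption 3.3 and $\sum_j\theta_j^2/r_j=\infty$. Let the learner be linear and consistent for these mixtures. Then, for $p\ne2R^*$,*
$$\lim_{\delta\to0}\ \limsup_{m\to\infty}\big|R_{\rm mix}(m)-R_p\big|=0,\qquad R_p=\begin{cases}1/2,&p<2R^*,\\ R^*,&p>2R^*.\end{cases}$$

The critical ratio of synthetic to real curves is $1/(2R^*)-1$. Above it, augmentation reduces the learner to chance, although the number of real curves tends to infinity.

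## 4 Examples

Take $c_j=j^{-2}$, the eigenvalue decay of Laplace-kernel noise, and $|\theta_j|=j^{-\beta-1/2}$. Table 1 evaluates the thresholds.

**Table 1. Volumes up to which the real-data rate is retained, up to constants.** The first two columns of volumes have matching lower bounds.

| $\lambda_j$ | Worst generator with error $w$ | Exact-score sampler | Last step omitted |
|---|---|---|---|
| $j^{-a}$, $a\ge2\beta+3$ | $w^{-2/a}$ | $\delta^{-2/(a-2-2\beta)}$ | $\delta^{-2(2\beta+1)/(a-2)}$ |
| $j^{-2\beta-3}e^{-j}$ | $\log(1/w)$ | $\log(1/\delta)$ | $\log^{2\beta+1}(1/\delta)$ |

For the cosine schedule without offset, $\delta\asymp1/N$. In the second row, the exact-score sampler has error $O(1/N)$ but is worth only order $\log N$ real curves. Up to constants, it is a worst generator with that error bound.

Smooth discriminant functions are also affected. The Bayes slope has coefficients $b_j=\theta_j/\sqrt{\lambda_j}$, so the criterion for being misleading is $\sum_jb_j^2c_j^2/\lambda_j=\infty$. With $\lambda_j=j^{-2}e^{-j}$, this holds for $b_j=j^{-q}$ and every $q>0$.

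## 5 Discussion

The results do not contradict the theorems of QDZ. They show that the stability hypothesis in those theorems excludes self-tuning classifiers in the Gaussian model, and they identify what replaces the volume-free penalty. The relevant comparison is between the generation error and the smallest principal standard deviation that the learner can use.

The upper bounds assume a known eigenbasis. The sampler results concern exact scores, linear rules and infinite-dimensional curves, and Theorem 3.4 requires consistency for the classification error itself. The experiments of QDZ use trained networks, finite grids and truncated procedures, so we do not claim to explain their curves. Extensions to estimated eigenfunctions, learned scores and regression remain open.

## References

Bao, F., Li, C., Zhu, J. and Zhang, B. (2022). Analytic-DPM: an analytic estimate of the optimal reverse variance in diffusion probabilistic models. *ICLR*.

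Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *JASA* 113.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27.

Chao, P. and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *JRSS B* 74.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Gadat, S., Gerchinovitz, S. and Marteau, C. (2020). Optimal functional supervised classification with separation condition. *Bernoulli* 26.

Ho, J., Jain, A. and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.

Huang, H., Ma, X., Erfani, S. M., Bailey, J. and Wang, Y. (2021). Unlearnable examples: making personal data unexploitable. *ICLR*.

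Lim, J. H., et al. (2025). Score-based diffusion models in function space. arXiv:2302.07400.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19.

Nichol, A. and Dhariwal, P. (2021). Improved denoising diffusion probabilistic models. *ICML*.

Odunlami, L., Riedlinger, T. and Gottschalk, H. (2026). When does training on synthetic data provably work? arXiv:2610.28036.

Pierret, E. and Galerne, B. (2025). Diffusion models for Gaussian distributions: exact solutions and Wasserstein errors. *ICML*.

Qi, Y., Dai, W. and Zhu, X. (2026). Synthetic data augmentation for functional data: Wasserstein risk bounds and diffusion-based conditional generation. arXiv:2610.34120.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *IMRN*.

Shen, X., Liu, Y. and Shen, R. (2024). Boosting data analytics with synthetic volume expansion. arXiv:2310.17848.

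Shidani, A., Farghly, T., Sun, Y., Ganjgahi, H. and Deligiannidis, G. (2025). Beyond real data: synthetic data through the lens of regularization. arXiv:2510.08095.

Yamaguchi, S. and Fukuda, T. (2023). On the limitation of diffusion models for synthesizing training datasets. arXiv:2311.13090.

Yu, D., Zhang, H., Chen, W., Yin, J. and Liu, T.-Y. (2022). Availability attacks create shortcuts. *KDD*.

## Appendix A. The Learner $\widehat f^\circ$

The learner combines median-of-means estimation (Lugosi and Mendelson, 2019) with block thresholding (Cai, 1999).

**Lemma A.1.** *Let $V_i=v+\Xi_i+\Delta_i\in\mathbb R^d$, $i\le n$, where the pairs $(\Xi_i,\Delta_i)$ are i.i.d., $\Xi_i$ is centered with covariance at most $\sigma^2I$, and $\mathbb E\|\Delta_i\|\le a$. For each integer $q$ with $d\le q\le n$, an estimator that does not use $\sigma$ or $a$ satisfies $\|\widehat v-v\|\le3600(\sigma\sqrt{2q/n}+a)$ with probability at least $1-3^{-q}$.*

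*Proof.* Put $E=\sigma\sqrt{2q/n}+a$ and form $q$ groups of size $\lfloor n/q\rfloor$. Take a $1/2$-net of the unit sphere with at most $5^d$ points. For $u$ in the net, let $m_u$ be a median of the group means of $\langle u,V_i\rangle$.

By Markov's inequality, each group mean misses $\langle u,v\rangle$ by more than $900E$ with probability at most $1/900$. The median does so with probability at most $2^q900^{-q/2}=15^{-q}$. Let $\widehat v$ be the minimum-norm minimizer of $\max_u|\langle u,\widehat v\rangle-m_u|$. Outside an event of probability $5^d15^{-q}\le3^{-q}$,
$$\|\widehat v-v\|\le2\max_u|\langle u,\widehat v-v\rangle|\le3600E.\qquad∎$$

**Construction.** Put $\ell=\lceil2\log(m+1)\rceil$. Divide the indices into blocks $\{1,\dots,\ell\}$ and $\{2^{i-1}\ell+1,\dots,2^i\ell\}$, $i\ge1$. A block $B$ with last index $k_B$ has level $\tau_B=\sqrt{k_B/m}$. It is *active* if $k_B\le c_0m$, where $c_0=(10A)^{-2}$ and $A\ge1$ is an absolute constant fixed below. Let $U_i=Y_iX_i$.

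1. For each $j$ in an active block, apply Lemma A.1 with $q=\ell$ to $\frac{\sqrt\pi}2|\langle U_{2i}-U_{2i-1},e_j\rangle|$, $i\le\lfloor m/4\rfloor$. Call the result $\widehat s_j$. If some $\widehat s_j\le0$, return a constant rule.
2. For each active block, apply Lemma A.1 with $q=k_B$ to the vectors $(\langle U_i,e_j\rangle/\widehat s_j)_{j\in B}$ from the unused observations. Call the result $\widehat\theta_B$.
3. Keep the active blocks with $\|\widehat\theta_B\|>10A\tau_B$. Return the rule with $t=0$ and $b=\sum_{j\text{ kept}}\widehat\theta_je_j/\widehat s_j$.

**Lemma A.2.** *Let $G\in\mathcal G$ have parameters $(\lambda,\theta)$. Suppose that the training law has error at most $w\ge0$ relative to $G$, where $w^2\le j\lambda_j/m$ for $j\le m$. Put $h=\Sigma^{1/2}b$. With probability at least $1-2/m$:*

*(a) $\|h_B-\theta_B\|\le\|\theta_B\|$ for every block, and $h_B=0$ if $\|\theta_B\|\le\tau_B$;*

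*(b) $\|(h-\theta)_{\le k}\|^2\le C\frac km(1+\|\theta_{\le k}\|^2)$ for every active block endpoint $k$, with $C$ absolute;*

*(c) $\|h-\theta\|^2\le Cm^{-\alpha}$ if $|\theta_j|\le2j^{-\beta-1/2}$ for all $j$.*

*Moreover, $\widehat f^\circ$ is self-tuning.*

*Proof. Step 1 (estimation).* An optimal coupling within each class gives $U_i=\mu+\xi_i+\Delta_i$, with $\xi_i\sim N(0,\Sigma)$ and $\mathbb E\|\Delta_i\|\le w$. For $j$ in an active block $B$ we have $w/\sqrt{\lambda_j}\le\tau_B$.

The uncontaminated scale variables have mean $\sqrt{\lambda_j}$ and variance at most $\lambda_j$. Their contamination has mean absolute value at most $2w$. Lemma A.1 therefore bounds $|\widehat s_j/\sqrt{\lambda_j}-1|$ by an absolute multiple of $\tau_B$. For $A$ large, $v_j:=\sqrt{\lambda_j}/\widehat s_j$ is then at most $2$.

Conditionally on the scales, the vectors in the second stage have center $(v_j\theta_j)_{j\in B}$, noise covariance at most $4I$, and mean contamination at most $2\tau_B$. So, for a large absolute $A$,
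$$\max_{j\in B}|v_j-1|\le A\tau_B\le\tfrac1{10},\qquad\|\widehat\theta_B-(v\theta)_B\|\le A\tau_B$$
on all active blocks. The failure probability is at most $2m3^{-\ell}\le2/m$.

*Step 2 (thresholding).* On a kept block, $\|\theta_B\|>8A\tau_B$ and $h_j=v_j\widehat\theta_j$. Hence
$$\|h_B-\theta_B\|\le1.1A\tau_B+2.1A\tau_B\|\theta_B\|\le\|\theta_B\|.$$
On a discarded active block, $h_B=0$ and $\|\theta_B\|\le13A\tau_B$. On an inactive block, $h_B=0$. This proves (a), and summing over blocks proves (b).

For (c), apply (b) at the first endpoint above $m^{1/(2\beta+1)}$, which is active for large $m$, and apply (a) beyond it. For bounded $m$, use (a) alone.

*Step 3 (self-tuning).* Take $w=0$. Given $k$, let $k'\le\max(\ell,2k)$ be the first endpoint at least $k$. If $m/k$ is large, then $k'$ is active and $\eta':=Ck'/m$ is small. By (a) and (b),
$$2\langle h,\theta\rangle-\|h\|^2=\sum_B\big(\|\theta_B\|^2-\|h_B-\theta_B\|^2\big)\ge\big((1-\eta')\|\theta_{\le k}\|^2-\eta'\big)_+.$$
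For $h\ne0$ the margin is therefore nonnegative, and its square is at least the left side. For $h=0$ the error is $1/2$. In both cases the error is at most $\bar\Phi$ of the square root of the right side. As $\eta'\to0$, this tends to $\bar\Phi(\|\theta_{\le k}\|)$ uniformly in $\theta$. ∎

## Appendix B. Proofs

### B.1 Auxiliary Results

If $F\in\mathcal G$ and $1\le\|\theta\|<\infty$, every linear rule with $t=0$ satisfies
$$R_F(f)-R^*\le\|h-\theta\|^2.\tag{B.1}$$
This is trivial if $\|h-\theta\|\ge1$. Otherwise the margin is positive and $\operatorname{mar}(f)^2\ge\|\theta\|^2-\|h-\theta\|^2$. The claim follows because $\bar\Phi$ is 1-Lipschitz.

**Lemma B.1.** *Under Assumption 3.3, $\widetilde F_N\in\mathcal G$, with the same $\mu$ and with eigenvalues $\rho_j\lambda_j$. Writing $u_j=\delta/\sqrt{r_j}$,*
$$1+u_j^2\le\rho_j^{-1}\le4(1+u_j^2),\qquad0\le1-\rho_j\le4u_j.$$

*Proof.* The sampler acts on each coordinate separately. Subtract the class mean, divide by $\sqrt{c_j}$, drop $j$, and put $V_i=r+s_i^2$. The denoiser is $z\mapsto rz/V_i$, so (2) becomes
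$$\frac{z_{i-1}}{V_{i-1}}=\frac{z_i}{V_i}+\frac{s_{i-1}\sqrt{1-\gamma_i}}{V_{i-1}}\,\varepsilon_i.$$
Put $x_i=s_i^2/V_i$, with $x_0=0$ and $x_N=1$. Adding the variances gives
$$\rho=\sum_{i=1}^{N-1}\frac{x_i}{x_{i+1}}(x_{i+1}-x_i),\qquad1-\rho=\sum_{i=0}^{N-1}\frac{(x_{i+1}-x_i)^2}{x_{i+1}}.$$

We have $x_i=\sin^2\phi_i/(r\cos^2\phi_i+\sin^2\phi_i)$, and the denominator is nondecreasing because $r\le1$. For $i\ge1$ it follows that $1\ge x_i/x_{i+1}\ge(\phi_i/\phi_{i+1})^2\ge1/4$. Since $1-x_1=(1+u^2)^{-1}$, the first claim follows.

The derivative of $\sqrt x$ in $\phi$ is $r\cos\phi/(r\cos^2\phi+\sin^2\phi)^{3/2}\le r^{-1/2}$. Hence
$$1-\rho\le4\sum_i(\sqrt{x_{i+1}}-\sqrt{x_i})^2\le4\max_i(\sqrt{x_{i+1}}-\sqrt{x_i})\le4\phi_1/\sqrt r\le4u.\qquad∎$$

For this generator we write $\widetilde\theta_j=\theta_j/\sqrt{\rho_j}$.

**Lemma B.2.** *Let $F\in\mathcal G$ have fixed eigenvalues and random signs $\omega_j$. Put $k=\lceil M^{1/(2\beta+1)}\rceil$ and $I=\{k+1,\dots,2k\}$. Suppose that the training law is in $\mathcal G$, with eigenvalues free of $\omega$ and standardized means $a_j+\omega_jd_j$. Here $a_j,d_j$ are free of $\omega$, and $d_j^2\le8/M$ on $I$. For each $C_1\ge1$ there is $c=c(C_1,\beta)>0$ such that every learner satisfies*
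$$\min_{m\le C_1M}R_{\rm syn}(m)-R^*\ge cM^{-\alpha}$$
*with probability tending to one as $M\to\infty$.*

*Proof. Step 1 (two sign patterns).* Let $\operatorname{ex}_\omega(f)$ be the real excess risk under $\omega$. Suppose that $\omega$ and $\omega'$ differ exactly on $I'$. Under the equal mixture of the two real laws, the scores in $I'$ are independent of the label and the other scores jointly. The mixture therefore has Bayes error $\bar\Phi\big((\|\theta\|^2-\|\theta_{I'}\|^2)^{1/2}\big)$. Consequently every classifier satisfies
$$\operatorname{ex}_\omega(f)+\operatorname{ex}_{\omega'}(f)\ge c\|\theta_{I'}\|^2.\tag{B.2}$$

*Step 2 (unrecoverable signs).* Fix $m\le C_1M$ and condition on the signs outside $I$. Let $\widehat\omega$ minimize $\operatorname{ex}_{\omega'}(\widehat f_m)$ over the signs in $I$. By (B.2),
$$2\operatorname{ex}_\omega(\widehat f_m)\ge c(2k)^{-2\beta-1}d_{\rm Ham}(\omega,\widehat\omega).$$

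The columns $(\langle Y_iX_i,e_j\rangle)_{i\le m}$ are independent of each other and of the labels. For $j\in I$, the two possible laws of column $j$ share a common component of mass $q=2\bar\Phi(\sqrt{8C_1})$. Reveal which columns were drawn from their common component. The signs of those columns remain independent and uniform given everything observed.

Thus $d_{\rm Ham}$ stochastically dominates a $\operatorname{Bin}(k,q/2)$ variable. By Chernoff's inequality it exceeds $qk/4$ except with probability $e^{-qk/16}$. Outside this event, $\operatorname{ex}_\omega(\widehat f_m)\ge2cM^{-\alpha}$ for a new constant $c$.

*Step 3 (all volumes).* By Markov's inequality, the signs for which $R_{\rm syn}(m)-R^*<cM^{-\alpha}$ have probability at most $2e^{-qk/16}$. A union bound over $m$ gives $2C_1Me^{-qk/16}\to0$. ∎

**Lemma B.3.** *Suppose Assumption 3.3 and fix $\eta>0$. For all sufficiently small $\delta$, uniformly over the signs of $\theta$, every linear rule with $R_{\widetilde F_N}(f)\le R^*-\eta$ has $|R_F(f)-\frac12|\le\eta$.*

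*Proof.* Such a rule is not constant, so we may take $\|h\|=1$. Put $S=\|\theta\|$, $x=\langle h,\theta\rangle$ and $v=(\sum_j\rho_jh_j^2)^{1/2}$. Applying (1) to $\widetilde F_N$ gives $x/v\ge S+\eta$.

Choose $J$ with $\|\theta_{>J}\|\le\eta^2/(2S+2\eta)$. By Lemma B.1, $\|\widetilde\theta_{\le J}\|\le S+\eta/2$ for small $\delta$. Cauchy–Schwarz gives
$$x\le v\|\widetilde\theta_{\le J}\|+\|\theta_{>J}\|\le x\,\frac{S+\eta/2}{S+\eta}+\frac{\eta^2}{2(S+\eta)}.$$
Thus $0<x\le\eta$, and (1) completes the proof. ∎

### B.2 Proof of Theorem 3.1 and Corollary 3.1

*Step 1 (Part 1).* If $j\le m\le M_w$, then $w^2\le\lambda_m\le j\lambda_j/m$. Apply Lemma A.2(c) with $G=F$, and then (B.1). The exceptional event adds at most $2/m$.

*Step 2 (the generator).* For an integer $T\ge2$, put $k_0=T^2(M_w+1)$. Then $\lambda_{k_0}\le\lambda_{M_w+1}/T^2<w^2/T^2$. Define $\widetilde F$ by replacing $\theta$ with $\widetilde\theta=\theta+Te_{k_0}$. Its generation error is $T\sqrt{\lambda_{k_0}}<w$.

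Its Bayes rule is $\widetilde f=\operatorname{sign}\Lambda$, where $\Lambda(x)=\sum_j\widetilde\theta_j\langle x,e_j\rangle/\sqrt{\lambda_j}$. Since $|\theta_{k_0}|\le1/T$, the real margin of $\widetilde f$ is at most $(\|\theta\|^2+1)/(T-1)$ in absolute value. Choose $T$, depending only on $\eta$ and $\beta$, so that $R_F(\widetilde f)\ge\frac12-\frac\eta2$.

*Step 3 (Part 2).* The synthetic excess risk of any classifier is
$$\Delta(f)=\mathbb E_{\widetilde F}\big[|\tanh\Lambda|\,1\{f\ne\widetilde f\}\big].$$
The density of $\Lambda$ under $\widetilde F$ is at most $1/2$, and $\tanh t\ge t/2$ on $[0,1]$. Splitting at $|\Lambda|=\sqrt{\Delta(f)}$ gives $\widetilde F(f\ne\widetilde f)\le3\sqrt{\Delta(f)}$. Since $\int(dF/d\widetilde F)^2d\widetilde F=e^{T^2}$, the Cauchy–Schwarz and Jensen inequalities give
$$R_{\rm syn}(m)\ge\tfrac12-\tfrac\eta2-2e^{T^2/2}\big(\mathbb E\Delta(\widehat f_m)\big)^{1/4}.$$

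Given $\eta'>0$, choose $k_1$ with $\|\theta_{>k_1}\|\le\eta'$ throughout $\Theta_\beta$. Self-tuning with $k=k_0k_1$ yields $\mathbb E\Delta(\widehat f_m)\le2\eta'$ for $m\ge K_{\eta'}k_0k_1$. Take $\eta'$ small and use $k_0\le2T^2M_w$.

*Step 4 (Part 3).* For $m\ge C_{1/4}M_w$, the excess risk is at least $\frac14-\bar\Phi(1)>0.09$. For smaller $m$, apply Lemma B.2 with $M=M_w$ and $d_j=j^{-\beta-1/2}$.

*Step 5 (Corollary 3.1).* In (a), sufficiency follows by taking $m=M_{w_n}$. If $M_{w_n}=o(n)$ along a subsequence, decrease $w_n$ if necessary so that also $M_{w_n}\to\infty$. Part 3 then rules out the guarantee.

For (b), take $w^2=\lambda_k$ with $k=\lfloor m/C_{1/4}\rfloor$, so that $M_w=k$. Part 2 gives $R_{\rm syn}(m)\ge1/4$, while self-tuning gives $R_{\rm raw}(m)\le1/5$ for large $m$. Coupling the training pairs bounds the difference by $mL_m\sqrt{\lambda_k}$. Finally, $k\lambda_k\to0$ because the eigenvalues are decreasing and summable.

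For (c), take $|\theta_j|=j^{-\beta-1/2}$ and reverse the signs on $I=\{k+1,\dots,2k\}$. The original law is a generator for both real laws, with error at most $w=2\sqrt{\lambda_k}\|\theta_I\|$. By (B.2), their excess risks sum to at least $cw^2/(4\lambda_k)$ at every volume. Let $k\to\infty$. ∎

### B.3 Proof of Theorem 3.2

*Step 1 (equivalence of laws).* Conditional expectation commutes with translation. The sampler therefore returns $Y\mu+\widetilde\xi$, where $\widetilde\xi$ is its output for the centered law of $\xi$. We work with this centered sampler.

The Cameron–Martin theorem states that translating $N(0,s^2\mathcal C)$ by an element of $\mathcal C^{1/2}H$ gives an equivalent measure. Hence $Z_i=\xi+s_i\varepsilon$ has law equivalent to $\Gamma_i=N(0,s_i^2\mathcal C)$. Also, $(\xi,Z_i)$ has a density with respect to the product of its marginals.

The centered denoisers take values in $\mathcal C^{1/2}H$. For $i\ge2$, the transition (2) is thus equivalent to $N(\gamma_iz,s_{i-1}^2(1-\gamma_i)\mathcal C)$, which maps $\Gamma_i$ to $\Gamma_{i-1}$. Starting from $z_{N-1}\sim\Gamma_{N-1}$, induction shows that $z_i$ and $Z_i$ have equivalent laws for $1\le i<N$. In particular, the sampler does not depend on the versions chosen for the denoisers. Write $Z=Z_1$.

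*Step 2 (compactness).* Extend $\zeta(\Sigma^{1/2}b)=\langle b,\xi\rangle$ to an isometry from $H$ into $L^2(P)$, where $P$ is the law of $\xi$. Define
$$\psi_h(z)=\mathbb E[\zeta(h)\mid Z=z],\qquad\widetilde\zeta(h)=\psi_h(z_1).$$
Then $\widetilde\zeta(\Sigma^{1/2}b)=\langle b,\widetilde\xi\rangle$. We claim that
$$h_n\rightharpoonup h\text{ weakly}\quad\Longrightarrow\quad\widetilde\zeta(h_n)\to\widetilde\zeta(h)\text{ in probability}.\tag{B.3}$$

It suffices to treat $h=0$. Let $L$ be the density of $(\xi,Z)$ from Step 1, so that $\psi_{h_n}(z)=\int\zeta(h_n)L(\cdot,z)\,dP$. The part of this integral where $L\le a$ is uniformly bounded, and tends to zero for each $z$ by weak convergence. The remaining part has mean absolute value, under the law of $Z$, at most $\|h_n\|\,\mathbb P(L(\xi,Z)>a)^{1/2}$. Letting $n\to\infty$ and then $a\to\infty$ gives $\mathbb E|\psi_{h_n}(Z)|\to0$. Equivalence of laws gives (B.3).

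*Step 3 (one-sided bounds transfer).* We claim that
$$\widetilde\zeta(h)\le a\text{ a.s.}\quad\Longrightarrow\quad\zeta(h)\le a\text{ a.s.}\tag{B.4}$$
By equivalence, the hypothesis gives $\psi_h(Z)\le a$ almost surely. Put $V=\zeta(h)-a$. For every $b\in H$,
$$0\ge\mathbb E\big[Ve^{\langle b,Z\rangle}\big]=\mathbb E\big[Ve^{\langle b,\xi\rangle}\big]\,\mathbb Ee^{\delta\langle b,\varepsilon\rangle}.$$
Let $\Sigma^{1/2}b\to th$ with $t>0$. The exponentials $e^{\langle b,\xi\rangle}$ converge in probability and are bounded in $L^4$ by Assumption 3.2, so they converge in $L^2$. Therefore $\mathbb E[Ve^{tV}]\le0$ for every $t>0$. Letting $t\to\infty$ forces $V\le0$.

*Step 4 (separable implies misleading).* Suppose $\mu=\Sigma^{1/2}\theta$ and $R^*>0$, and let linear rules $f_n$ have synthetic error tending to zero. Normalize $h_n=\Sigma^{1/2}b_n$ to unit length. Along any subsequence, pass to a further one with $h_n\rightharpoonup h$.

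By (B.3), the intercepts are bounded, since otherwise the error in one class would approach one along a subsequence. So we may also assume $t_n\to t$. Put $x=\langle h,\theta\rangle$. Both class errors vanish in the limit, so $|\widetilde\zeta(h)+t|\le x$ almost surely. Applying (B.4) to $h$ and $-h$ gives $|\zeta(h)+t|\le x$ almost surely.

If $h\ne0$, then $\zeta(h)$ has no atoms, because the density bound passes to $L^2$ limits. Rules with intercept $t$ and $\Sigma^{1/2}b\to h$ in norm would then have real error tending to zero, contradicting $R^*>0$. Hence $h=0$. It follows that
$$\big|R_F(f_n)-\tfrac12\big|\le K_0|\langle h_n,\theta\rangle|\to0.$$

*Step 5 (generic separability).* Fix $N$ and an integer $i\ge1$. Let $\mathcal E_{N,i}$ consist of those $\theta$ with $\|\theta\|\le i$ for which every linear rule has synthetic error at least $1/i$.

If this set is not relatively compact, it contains a sequence $\theta_n\rightharpoonup\theta_\infty$ with $\|\theta_n-\theta_\infty\|\ge\eta>0$. Choose $h_n\in\Sigma^{1/2}H$ within $1/n$ of $\theta_n-\theta_\infty$. Then $h_n\rightharpoonup0$, and $\langle h_n,\theta_n\rangle\ge\eta^2/2$ for large $n$. Under $\theta_n$, the corresponding rule with zero intercept has synthetic error at most $\mathbb P(|\widetilde\zeta(h_n)|\ge\eta^2/2)$. This tends to zero by (B.3), a contradiction.

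Taking $\mathcal E$ to be the union of the closures of the $\mathcal E_{N,i}$ proves Part 1.

*Step 6 (Part 2).* Coupling the coordinates and using Lemma B.1 bounds the squared generation error by
$$\sum_j\lambda_j(1-\sqrt{\rho_j})^2\le16\delta^2\sum_j\lambda_j/r_j=16\delta^2\operatorname{tr}\mathcal C.$$
For fixed $N$, the same lemma gives $\rho_j\asymp r_j$. The optimal synthetic error is $\bar\Phi(\|\widetilde\theta\|)$, which proves the separability criterion. In the separable case $\sum\theta_j^2/r_j^2=\infty$, and the generator is misleading by Step 4.

Suppose now that $\|\widetilde\theta\|<\infty$. For rules approaching the optimal synthetic error, normalize $g_n=(\sqrt{\rho_j}h_{n,j})_j$ to unit length. By (1), $g_n\to\widetilde\theta/\|\widetilde\theta\|$. Thus $\langle h_n,\theta\rangle=\langle g_n,\widetilde\theta\rangle$ is bounded, while Fatou's lemma gives
$$\liminf_n\|h_n\|^2\ge\|\widetilde\theta\|^{-2}\sum_j\theta_j^2/\rho_j^2.$$
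If the series diverges, the real margins tend to zero, and the generator is misleading by (1). If it converges, the rules with $h_n=(\theta_j/\rho_j)_{j\le n}$ and $t=0$ approach the optimal synthetic error. Their real margins have a positive limit, so the generator is not misleading. ∎

### B.4 Proof of Theorem 3.3

Write $M=M_\delta$. Since $\theta_j^2u_j^2=\delta^2/(j^{2\beta+1}r_j)$ is nondecreasing, the definition of $M$ gives
$$\theta_j^2u_j^2\le\frac1M\quad(j\le M),\qquad\theta_j^2u_j^2\ge\frac1{2M}\quad(j>M).\tag{B.5}$$
By Lemma B.1, $\widetilde\theta_j^2\le4\theta_j^2+4/M$ for $j\le M$, and $\widetilde\theta_j^2\ge1/(2M)$ for $j>M$.

*Step 1 (Part 1).* We may assume that $m$ exceeds a constant depending on $\beta$. Apply Lemma A.2 with $G=\widetilde F_N$ and $w=0$, and call its standardized slope $\widetilde h$. The real standardized slope is $h_j=\widetilde h_j/\sqrt{\rho_j}$.

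Let $k\asymp m^{1/(2\beta+1)}$ be the first block endpoint above $8m^{1/(2\beta+1)}$. On each later active block, $m\le M/8$ gives
$$\|\widetilde\theta_B\|^2\le4(k_B/2)^{-2\beta}+\tfrac12\tau_B^2\le\tau_B^2.$$
Hence $h_{>k}=0$ by Lemma A.2(a).

For $j\le k$, (B.5) gives $u_j^2\le k^{2\beta+1}/M\le C$. Thus $\rho_j^{-1}\le C$ and $\rho_j^{-1}-1\le Cu_j$. Now use
$$h_j-\theta_j=\rho_j^{-1/2}(\widetilde h_j-\widetilde\theta_j)+\theta_j(\rho_j^{-1}-1).\tag{B.6}$$
Lemma A.2(b) and (B.5) give $\|h-\theta\|^2\le C(k/m+k/M+k^{-2\beta})\le Cm^{-\alpha}$. Apply (B.1), adding $2/m$ for the exceptional event.

*Step 2 (Part 2).* We may assume $\eta<R^*$. Choose an integer $T$ with $\bar\Phi(T)\le\eta R^*/8$, and put $k=(2T^2+1)M$. Then $\|\widetilde\theta_{\le k}\|\ge T$. For $m\ge K_{\eta R^*/8}k$, self-tuning bounds the expected synthetic error by $\eta R^*/4$.

With probability at least $1-\eta/2$, the synthetic error is therefore at most $R^*/2\le R^*-\eta/2$. On this event, Lemma B.3 gives real error at least $\frac12-\frac\eta2$ for small $\delta$. Taking expectations proves Part 2.

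*Step 3 (Part 3).* For large $M$, the set $I$ of Lemma B.2 lies in $\{1,\dots,M\}$, and $\widetilde\theta_j^2\le8/M$ on $I$. That lemma covers $m\le C_{1/4}M$. Part 2, which is uniform in the signs, covers the larger volumes.

*Step 4 (Part 4).* After centering, $z_0=z_1/(1+u_j^2)$ in coordinate $j$. So returning $z_1$ gives a law in $\mathcal G$ with variance ratios $\rho_j'=\rho_j(1+u_j^2)^2$. Lemma B.1 yields $\rho_j'\ge1/4$ and $1-4u_j\le\rho_j'\le1+u_j^2$. Hence $|1/\rho_j'-1|\le16\min(1,u_j)$.

The synthetic standardized means are at most $2j^{-\beta-1/2}$ in absolute value, so Lemma A.2(c) applies for every $m$. Using (B.6) with $\rho'$,
$$\|h-\theta\|^2\le Cm^{-\alpha}+C\sum_j\theta_j^2\min(1,u_j^2).$$
Each term with $j\le J_\delta$ is at most $J_\delta^{-2\beta-1}$, by monotonicity of $\theta_j^2u_j^2$. The remaining terms sum to at most $CJ_\delta^{-2\beta}$. Apply (B.1) as in Step 1. ∎

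### B.5 Proof of Theorem 3.4

Let $Q(f)=pR_F(f)+(1-p)R_{\widetilde F_N}(f)$. The generator is separable and misleading, so $\inf Q\le p/2$. Since $\rho_j\le1$, the rule with $h=\theta_{\le J}$ and $t=0$ has synthetic error no larger than its real error. Letting $J\to\infty$ gives $\inf Q\le R^*$.

Fix $0<\eta<|R^*-p/2|/2$, and take $\delta$ small enough for Lemma B.3. By consistency, with probability tending to one,
$$Q(\widehat f_m)\le\min(p/2,R^*)+\eta.$$

*Case $p<2R^*$.* A rule with synthetic error above $R^*-\eta$ has $Q>R^*-\eta>p/2+\eta$. The learner avoids such rules with probability tending to one. By Lemma B.3, its real error is then within $\eta$ of $1/2$.

*Case $p>2R^*$.* By Lemma B.3, a rule with synthetic error at most $R^*-\eta$ has $Q\ge p(\frac12-\eta)>R^*+\eta$. With probability tending to one, the learner therefore has synthetic error above $R^*-\eta$ and $Q\le R^*+\eta$. This gives $R^*\le R_F(\widehat f_m)\le R^*+2\eta/p$.

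The risks are bounded and $\eta$ is arbitrary, so both limits follow. ∎
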